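\documentclass{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\sur}{\mathrm{sur}}
\begin{document}

\title{Partial Degree Bounded Edge Packing above the Guarantee of One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider the Partial Degree Bounded Edge Packing (PDBEP) problem on simple
unweighted graphs. Let $C$ be the sum of the degree bounds, each capped at the
degree of its vertex. Aurora, Singh and Mehta \cite{ASM} obtained a
$2$-approximation by showing that $C/2$ edges can always be packed and that more
than $C$ never can. We determine, up to a factor $O(\log^2(1/\epsilon))$, how far
the guarantee $C/2$ can be improved when the optimum is $(1/2+\epsilon)C$.
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every sufficiently small constant
$\epsilon>0$ no polynomial time algorithm can tell an optimum of at least
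$(1/2+\epsilon)C$ from one of at most $(1/2+O(\epsilon^2\log^2(1/\epsilon)))C$,
even for a uniform degree bound. The exponent $2$ is the right one: we give a
deterministic polynomial time algorithm that packs $(1/2+\Omega(\epsilon^2))C$
edges for arbitrary bounds. When all bounds are at most $c$, the same algorithm
approximates the surplus over $C/2$ within a factor $O(c)$, while a factor
$\Omega(c/\log^2c)$ is unavoidable for large $c$ under the same assumption.
\end{abstract}

\section{Introduction}
An instance of the {\em partial degree bounded edge packing problem} (PDBEP)
consists of a simple graph $G=(V,E)$ and a bound $c_v\in\mathbb{N}$ for every
vertex $v$. Write $d_Y(v)$ for the degree of $v$ in an edge set $Y$, and call $v$
{\em overloaded} in $Y$ if $d_Y(v)>c_v$. The set $Y$ is a {\em solution} if none of
its edges joins two overloaded vertices. The size of a largest solution is
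$OPT$. A bound above the degree $d_v$ of $v$ in $G$ can be lowered to $d_v$
without changing the solutions, so we always take $c_v\le d_v$. In particular a
{\em uniform bound} $c$ means $c_v=\min\{c,d_v\}$. We put $C=\sum_vc_v$ and assume
$C>0$.

Aurora, Singh and Mehta \cite{ASM} proved that $OPT\le C$. Their edge deletion
algorithm removes edges between overloaded vertices, one at a time, until none is
left. Every degree stays at least $c_v$, so at least $C/2$ edges remain. Since this
many edges are available in every instance, we measure an edge set by its
{\em surplus}
\[
 \sur(Y)=|Y|-C/2,\qquad\text{and we write}\qquad \sigma=OPT-C/2 .
\]
Edge deletion may find no surplus at all. On $K_{2n}$ with bound $1$ it can end
with a perfect matching, although $\sigma=n-1$. A better constant approximation
ratio would not settle the matter either, since a ratio $\beta$ promises a positive
surplus only when $\sigma>(\beta-1)C/2$. We ask how much of the surplus can be
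found in polynomial time.

\subsection{Related Work}
Zhang \cite{Zhang} introduced PDBEP, proved it NP-hard, and approximated it for the
uniform bounds $1$ and $2$. The factor $2$ for arbitrary bounds is from \cite{ASM},
which closes by asking for inapproximability results. Aurora, Jena and Raman
\cite{AJR} later gave a constant factor for weighted edges. With uniform bound $1$
the problem is the spanning star forest problem, which Nguyen et al.\ \cite{NSH}
proved NP-hard to approximate within any factor below $260/259$. This gives only a
constant factor lower bound for the surplus. We know of no earlier work on
approximating the surplus with arbitrary bounds.

Measuring the advantage over a trivial guarantee goes back at least to H{\aa}stad
and Venkatesh \cite{HV}. The closest model for our question is Max-Cut. If a
fraction $1/2+\epsilon$ of the edges can be cut, then the algorithm of Charikar and
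Wirth \cite{CW} cuts a fraction $1/2+\Omega(\epsilon/\log(1/\epsilon))$. Khot and
O'Donnell \cite{KO} showed that doing better is as hard as Unique Games.

Our lower bound starts from the hardness of independent set due to Austrin, Khot
and Safra \cite{AKS}, in the NP-hard form of Bhangale and Khot \cite{BK}, and adapts
their random sparsification. Our algorithm uses general matching \cite{EJ},
Sumner's description of randomly matchable graphs \cite{Sumner}, and a greedy
peeling of the kind used for dense subgraphs \cite{Charikar}.

\subsection{Our Contribution}
We first prove a lower bound (Theorem \ref{thm:hard}). Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, for small constant $\epsilon$ a surplus of
$\epsilon C$ cannot be distinguished in polynomial time from a surplus of
$O(\epsilon^2\log^2(1/\epsilon))C$. Under the same assumption, the surplus cannot be
approximated within some factor $\Omega(c/\log^2c)$ for a large uniform bound $c$.

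Next we show that both statements are tight up to the squared logarithms
(Theorem \ref{thm:alg}). For arbitrary bounds, a deterministic polynomial time
algorithm finds a solution with surplus
\[
 \Omega\big(\max\{\sigma^2/C,\ \sigma/c_{\max}\}\big),\qquad c_{\max}=\max_vc_v .
\]
Thus PDBEP loses a full power of $\epsilon$ where Max-Cut loses a logarithm. We do
not close the remaining logarithmic gap.

The algorithm is the larger part of the work. To gain edges one must overload some
vertices, and this costs all the packed edges among them. The main observation
(Lemma \ref{lem:key}) is that, when these vertices have enough unpacked edges,
the packed edges among them can themselves be turned into surplus. One overloads
either the vertices or a sample of their neighbors.

\section{Lower Bound for the Surplus}
For $x\in[0,1]$ let $\Gamma_\rho(x)=\Pr[\xi\le\tau,\ \xi'\le\tau]$, where
$\xi,\xi'$ are standard Gaussians with correlation $\rho$ and $\Pr[\xi\le\tau]=x$.
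We use the following known result. The reduction and its analysis are from
\cite{AKS}. The NP-hardness, at the price of about half of the independent set, is
from \cite{BK}.

\begin{proposition}[\cite{AKS,BK}]\label{prop:aks}
Fix a rational $q\in(0,1/2)$ and $\eta>0$, and let $\rho=-q/(1-q)$. Given a finite
set $U$ and a symmetric probability distribution $w$ on $U\times U$, whose marginal
is also denoted by $w$, it is NP-hard to distinguish the following cases.

Yes: some $I\subseteq U$ has $w(I)\ge q/3$ and $w(I\times I)=0$.

No: every $S\subseteq U$ has $w(S\times S)\ge\Gamma_\rho(w(S))-\eta$.
\end{proposition}

In this section $c$ is a sufficiently large fixed integer, and $\ell$ is the least
even integer with $\ell\ge\ln c$. The number of edges of $H$ inside a set $S$ is
$e_H(S)$.

\subsection{A Gap in Graphs of Bounded Degree}
\begin{lemma}\label{lem:sparse}
A randomized polynomial time reduction from an NP-hard problem produces an integer
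$n$ and a simple graph $H$, with at most $2n$ vertices and maximum degree at most
$c$, such that the following holds with probability at least $3/4$.

Yes: $H$ has an independent set of size at least $n/(4\ell)$.

No: every vertex set $S$ satisfies $\ell|S|/2-e_H(S)\le10^5n\ell^2/c$.
\end{lemma}

\begin{proof}
Use Proposition \ref{prop:aks} with $q=1/\ell$ and $\eta=1/(100c^2)$. Let
$R^2=2\ln(4c)$, so that $\Pr[|\xi|>R]\le1/(2c)$. At a point $(a,a')\in[-R,R]^2$, the
density of $(\xi,\xi')$ divided by that of two independent standard Gaussians is
\[
 \frac1{\sqrt{1-\rho^2}}\exp\Big(-\frac{\rho^2(a^2+a'^2)-2\rho aa'}{2(1-\rho^2)}\Big)
 \ge\exp\Big(-\frac{|\rho|R^2}{1-|\rho|}\Big)=e^{-R^2/(\ell-2)}\ge e^{-3}.
\]
So $\Gamma_\rho(x)\ge e^{-3}(x/2)^2\ge x^2/100$ for $x\ge1/c$. In the No case it
follows that
\begin{equation}\label{eq:dense}
 w(S\times S)\ge\big(w(S)^2-2/c^2\big)/100\qquad\text{for all }S\subseteq U.
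\end{equation}

Let $n=c^3|U|$. For each $v\in U$ with $w(v,v)=0$ create $n_v=\lceil nw(v)\rceil+c$
copies of $v$. There are at most $2n$ copies in all. Join each copy of $u$ to each
copy of $v$ independently with probability $cn\,w(u,v)/(4n_un_v)$, which is at most
$1/4$. Every expected degree is at most $c/4$. Deleting the vertices of degree above
$c$ gives $H$.

In the Yes case the elements of $I$ have at least $n/(3\ell)$ copies, and these are
independent. By the Chernoff bound a vertex is deleted with probability at most
$(e/4)^c$. So with probability at least $3/4$, at most $8n(e/4)^c\le n/(12\ell)$
vertices are deleted.

In the No case we work with the graph before the deletions. Let
$s=\lceil10^5n\ell/c\rceil$. Consider a set of $s$ copies that contains a fraction
$a_v$ of the copies of $v$, with $a_v=0$ if $v$ has no copies. Then
\[
 x:=\sum_vw(v)a_v\ge\frac{s-(c+1)|U|}{n}\ge\frac{s}{2n}\ge\frac2c .
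\]
Apply (\ref{eq:dense}) to a random set containing each $v$ independently with
probability $a_v$. By convexity,
$\sum_{u,v}w(u,v)a_ua_v\ge(x^2-2/c^2)/100\ge s^2/(800n^2)$. The expected number of
edges among the $s$ copies is $cn/8$ times this sum, hence at least
$cs^2/(6400n)\ge15\ell s$. By the Chernoff bound there are fewer than $\ell s$ edges
with probability at most $e^{-15\ell s/8}$. The number of sets of size $s$ is at
most $(2en/s)^s\le e^{\ell s}$. So with probability at least $3/4$ all of them span
at least $\ell s$ edges. Averaging over subsets then gives $e_H(S)\ge\ell|S|$
whenever $|S|\ge s$. For $|S|<s$ we have $\ell|S|/2\le10^5n\ell^2/c$. $\Box$
\end{proof}

\subsection{The Reduction}
From $H$ we build a graph $G$ with uniform bound $c$. Take $c+1$ disjoint copies
$H_0,\dots,H_c$ of $H$, and let $v_i$ be the copy of $v$ in $H_i$. Attach $c-d_H(v)$
new leaves to $v_i$. For each $v\in V(H)$ add a clique $Q_v$ on new vertices
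$v'_0,\dots,v'_c$. Join $v_i$ to $v'_i,\dots,v'_{i+\ell-1}$, with indices modulo
$c+1$, and call these {\em cross edges}. Finally add $n$ disjoint copies of
$K_{c+1}$.

We have $c(c+1)n\le C\le7c(c+1)n$. The edges other than the cross edges give every
vertex a degree equal to its bound, so they form a solution of surplus $0$.

\begin{lemma}\label{lem:gap}
If $H$ has the Yes property, then $\sigma\ge(c+1)n/8$. If $H$ has the No property,
then $\sigma=O(n\ell^2)$.
\end{lemma}

\begin{proof}
Let $I$ be an independent set of $H$ of size at least $n/(4\ell)$. Start from the
solution of surplus $0$. For each $v\in I$ add the $\ell(c+1)$ cross edges at $Q_v$
and remove an $\ell$-regular spanning subgraph of $Q_v$. Such a subgraph exists
because $\ell$ is even and $\ell\le c$. Only the vertices $v_i$ with $v\in I$ become
overloaded, and no two of them are adjacent. The surplus is
$|I|\ell(c+1)/2\ge(c+1)n/8$.

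Now let $Y$ be any solution and $S$ its set of overloaded vertices. Every vertex of
$S$ is some $v_i$ or $v'_i$ and has degree $c+\ell$ in $G$. No edge inside $S$
belongs to $Y$. Hence
\[
 \sur(Y)=\frac12\sum_{u\in V}\big(d_Y(u)-c_u\big)\le\frac{\ell|S|}2-e_G(S).
\]
We bound the right side by ignoring the cross edges. Under the No property each
$H_i$ contributes at most $10^5n\ell^2/c$. A clique $Q_v$ with $j$ vertices in $S$
contributes $\ell j/2-\binom j2\le(\ell+1)^2/8$. The total is $O(n\ell^2)$. $\Box$
\end{proof}

The two values of $\sigma$ differ by a factor $\Omega(c/\log^2c)$. The first is at
least $C/(56c)$ and the second is $O(C\log^2c/c^2)$. Taking
$c=\lfloor1/(56\epsilon)\rfloor$ for part (i), Lemmas \ref{lem:sparse} and
\ref{lem:gap} give our lower bound.

\begin{theorem}\label{thm:hard}
There is an absolute constant $\kappa$ such that the following hold unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.

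(i) For every sufficiently small constant $\epsilon>0$, no polynomial time algorithm
distinguishes $OPT\ge(1/2+\epsilon)C$ from
$OPT\le(1/2+\kappa\epsilon^2\log^2(1/\epsilon))C$, even for a uniform bound.

(ii) For every sufficiently large constant $c$, no polynomial time algorithm
approximates $\sigma$ within a factor $c/(\kappa\log^2c)$ for the uniform bound $c$.
\end{theorem}

\section{Approximation Algorithm for the Surplus}
The bounds $c_v$ are now arbitrary. For an edge set $F$ and a vertex set $S$, let
$F[S]$ be the set of edges of $F$ inside $S$, and let $e_F(S)=|F[S]|$. All constants
hidden in $O(\cdot)$ are absolute. We need three known facts.

\begin{proposition}[\cite{EJ}, {\cite[Chapter 36]{Schrijver}}]\label{prop:ej}
A $0/1$ integer linear program is solvable in polynomial time if its constraint
matrix is integral and the absolute values in each column sum to at most $2$.
\end{proposition}

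\begin{proposition}[\cite{Sumner}]\label{prop:sumner}
A connected graph in which every maximal matching is perfect is $K_{2h}$ or
$K_{h,h}$ for some $h$.
\end{proposition}

The third fact concerns sampling. For $p$ a power of $1/2$, a {\em $p$-sample} of a
vertex set contains each of its vertices with probability $p$, the choices being
$16$-wise independent. Polynomials over a field of characteristic two give such a
distribution with $\mathrm{poly}(|V|,1/p)$ outcomes \cite{Joffe}. The algorithm
tries all outcomes, so it is deterministic.

\subsection{Gains Relative to an Edge Set}
Let $F\subseteq E$ satisfy $d_F(v)\ge c_v$ for all $v$. It need not be a solution.
Put $M=E\setminus F$. We call $b_v=d_M(v)$ the {\em slack} of $v$ and write
$b(S)=\sum_{v\in S}b_v$. An edge set $Y$ is {\em admissible} for $F$ if every edge of
$Y$ has an end $v$ with $d_Y(v)\le d_F(v)$.

\begin{lemma}\label{lem:convert}
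A set $Y$ that is admissible for $F$ can be converted in polynomial time into a
solution of surplus at least $|Y|-|F|-\sur(F)$.
\end{lemma}

\begin{proof}
Each $v$ with $c_v<d_Y(v)\le d_F(v)$ marks $d_Y(v)-c_v$ of its edges in $Y$. Deleting
the marked edges leaves a solution. At most $\sum_v(d_F(v)-c_v)=2\,\sur(F)$ edges are
deleted. $\Box$
\end{proof}

The {\em gain} of a vertex set $S$ is
\[
 g(S)=\max\big\{|Y|-|F| \;:\; Y\subseteq E,\ Y[S]=\emptyset,\
 d_Y(v)\le d_F(v)\ \text{for all }v\notin S\big\}.
\]
A maximizing $Y$ is admissible and can be found by Proposition \ref{prop:ej}. To
{\em test} $S$ means to find such a $Y$ and convert it by Lemma \ref{lem:convert}.

\begin{lemma}\label{lem:key}
Suppose that every $z\in Z$ has at least $16\,d_{F[Z]}(z)$ $M$-neighbors outside $Z$.
Then one can list in polynomial time a family of vertex sets, one of which has gain
at least $e_F(Z)/2$.
\end{lemma}

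\begin{proof}
Let $f=e_F(Z)$ and $U=V\setminus Z$. For $u\in U$ let $r_u$ be the number of
$M$-neighbors of $u$ in $Z$. Choose a maximal $J\subseteq F[U]$ with $d_J(u)\le r_u$
for all $u\in U$. Remove $J$ and $F[Z]$ from $F$, and add $d_J(u)$ edges of $M$ from
each $u\in U$ to $Z$. This shows that $g(Z)\ge|J|-f$. If $|J|\ge2f$, the set $Z$
suffices.

Otherwise let $R=\{u\in U: d_J(u)=r_u\}$. At most $2|J|<4f$ edges of $M$ join $Z$ to
$R$, and by maximality $F[U\setminus R]\subseteq J$. At each $z\in Z$ choose
$d_{F[Z]}(z)$ disjoint groups, each consisting of $16$ edges of $M$ from $z$ to $U$.
There are $2f$ groups in all. Let $S$ be a $1/4$-sample of $U\setminus R$. A group
{\em fails} if none of its edges ends in $S$.

Remove $F[Z]$ and $F[S]$ from $F$, and add one edge into $S$ from each group that
does not fail. No degree outside $S$ increases, and no edge lies inside $S$. Hence
\[
 g(S)\ge f-e_F(S)-\#\{\text{failed groups}\}.
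\]
The expectation of $e_F(S)$ is at most $|J|/16\le f/8$. A group with $j$ edges into
$R$ fails with probability $(3/4)^{16-j}$, which by convexity is at most
$(3/4)^{16}+j/16$. So the expected number of failed groups is at most
$2f(3/4)^{16}+f/4\le3f/8$. Some outcome therefore has $g(S)\ge f/2$. $\Box$
\end{proof}

\subsection{The Algorithm}
Let $K=128$. Compute a solution $F_0$ by edge deletion, so that $d_{F_0}(v)\ge c_v$
for all $v$. Let $b^0_v=d_v-d_{F_0}(v)$. Run Steps 1--5 for every power of two
$\Delta$ with $2\le\Delta\le34C$. Output the largest among $F_0$ and all the solutions
produced.

\medskip
Step 1: Let $X_0=\{v: d_v>\Delta b^0_v\}$. A vertex outside $X_0$ is {\em small} if
$b^0_v<K$ and {\em large} otherwise. Small vertices have degree at most $L=K\Delta$.

\medskip
Step 2: Start with $F=F_0$ and no blocked vertices. Look for unblocked small vertices
$s,t$, possibly equal, and a set $F'\subseteq E$ with the following properties.
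\begin{itemize}
\item Its degree vector is $d_F+\chi_s+\chi_t$, where $\chi_v$ is the unit vector of
$v$.
\item It contains neither $st$ nor the edge joining any pair chosen earlier.
\end{itemize}
Proposition \ref{prop:ej} decides this for each pair. If $s,t,F'$ exist, replace $F$ by
$F'$, block $s$, $t$ and all their small neighbors in $G$, and repeat. Vertices chosen
in different rounds are not adjacent, so the final $F$ is admissible for $F_0$.
Convert it by Lemma \ref{lem:convert}.

From now on $F$ is fixed, and $M$, $b$ and $g$ refer to it. We have $b_v\le b^0_v$,
with equality for unblocked vertices.

\medskip
Step 3: Let $W_0$ be the set of large vertices. For $i=0,1,\dots$ let $D_i$ be the
least number $D\ge1$ with $d_{F[W_i]}(v)\le Db_v$ for all $v\in W_i$. Let $p_i$ be the
power of $1/2$ with $1/(512D_i)<p_i\le1/(256D_i)$. For every outcome $Z'$ of a
$p_i$-sample of $W_i$, the set
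\begin{equation}\label{eq:Z}
 Z=\{z\in Z' : 16\,d_{F[Z']}(z)+d_{M[Z']}(z)\le b_z\}
\end{equation}
satisfies the hypothesis of Lemma \ref{lem:key}. Test all the sets listed by that
lemma. If $D_i=1$, put $B=W_i$ and go to Step 4. Otherwise obtain $W_{i+1}$ by deleting
from $W_i$ a vertex $w_i$ with $d_{F[W_i]}(w_i)=D_ib_{w_i}$.

\medskip
Step 4: Let $P$ be the set of unblocked small vertices with an $M$-neighbor in $B$. Let
$N_0$ be a maximal matching in $F[P]$. Let $A$ be the set of unblocked small vertices
not covered by $N_0$, and put $X=V\setminus(A\cup B)$. Test $B$ and every outcome of a
$1/2$-sample of $B$.

\medskip
Step 5: Compute the sets $A_1,\dots,A_r\subseteq A$ of Lemma \ref{lem:cover} below.
Each of them induces a disjoint union of cliques. For every $j$ and every outcome $T$
of a $1/(4L)$-sample of $B$, do the following. Let $U_0$ be the set of vertices of
$A_j$ with no neighbor in $T$. Let $U_1$ be the set of isolated vertices of $G[A_j]$
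with exactly one neighbor in $T$, and for $s\in U_1$ let $e_s$ be the edge from $s$ to
$T$. With $\delta(v)$ denoting the edges at $v$, solve
\[
\begin{array}{rll}
 \textrm{IP: maximize}\quad&\sum_{e\in E}y_e&\\[1mm]
 \textrm{subject to}\quad
 &\sum_{e\in\delta(v)}y_e\le d_F(v)&\forall v\notin T\cup U_0\cup U_1\\[1mm]
 &\sum_{e\in\delta(s)}y_e-z_s\le d_F(s)&\forall s\in U_0\\[1mm]
 &\sum_{s\in Q\cap U_0}z_s\le1&\forall\textrm{ components }Q\textrm{ of }G[A_j]\\[1mm]
 &\sum_{e\in\delta(s)}y_e+y_{e_s}\le d_F(s)+1\quad&\forall s\in U_1
\end{array}
\]
in $0/1$ variables, where $y_e$ is fixed to $0$ for the edges inside $T$. Convert
$Y=\{e:y_e=1\}$ by Lemma \ref{lem:convert}.

\begin{lemma}\label{lem:ip}
The program IP can be solved in polynomial time, and $Y$ is admissible for $F$.
\end{lemma}

\begin{proof}
The vertices of $T$ have no constraints, so the only nonzero entry in the column of
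$y_{e_s}$ is a $2$. Every other column has at most two nonzero entries, each $\pm1$.
Thus Proposition \ref{prop:ej} applies. A vertex $s$ with $d_Y(s)>d_F(s)$ lies in $T$,
or in $U_0$ with $z_s=1$, or in $U_1$ with $y_{e_s}=0$. No edge of $Y$ joins two such
vertices. $\Box$
\end{proof}

\subsection{The Discarded Vertices}
Let $\alpha$ be the surplus of the output, and fix one value of $\Delta$. We have
$0\le\sur(F_0)\le\alpha$. If Step 2 has $m$ rounds, then $|F|=|F_0|+m$, and Lemma
\ref{lem:convert} gives $m\le2\alpha$. Hence $\sur(F)\le3\alpha$. By the same lemma,
\begin{equation}\label{eq:four}
 |Y|-|F|\le4\alpha\quad\text{for every set $Y$ converted in Steps 3--5.}
\end{equation}
In particular $g(S)\le4\alpha$ for every tested set $S$.

\begin{lemma}\label{lem:discard}
$e_F(B)=O(\alpha)$ and $b(X)\le b^0(X_0)+O(\Delta\alpha)$.
\end{lemma}

\begin{proof}
Let $\mu_i=e_F(W_i)$, and consider an edge $zz'\in F[W_i]$. Given that $z,z'\in Z'$,
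the left side of the inequality in (\ref{eq:Z}) has expectation at most
\[
 16+16p_iD_ib_z+p_ib_z\le16+17b_z/256\le b_z/4,
\]
because $b_z\ge128$. By Markov's inequality, applied to $z$ and to $z'$, both lie in
$Z$ with conditional probability at least $1/2$. So some outcome has
$e_F(Z)\ge p_i^2\mu_i/2$. On the other hand $e_F(Z)\le8\alpha$ by Lemma \ref{lem:key}
and (\ref{eq:four}). Therefore
\[
 \mu_i\le\gamma D_i^2,\qquad\text{where }\gamma=2^{22}\alpha .
\]
For the last index this says that $e_F(B)\le\gamma$. For every earlier index
$\mu_i>0$ and
\[
 b_{w_i}=\frac{\mu_i-\mu_{i+1}}{D_i}
 \le\sqrt\gamma\,\frac{\mu_i-\mu_{i+1}}{\sqrt{\mu_i}}
 \le2\sqrt\gamma\,\big(\sqrt{\mu_i}-\sqrt{\mu_{i+1}}\big).
\]
Since $D_0\le\Delta$, summing gives
$b(W_0\setminus B)\le2\sqrt{\gamma\mu_0}\le2\gamma\Delta$.

Next remove $N_0$ and $F[B]$ from $F$, and add one $M$-edge into $B$ at each vertex
covered by $N_0$. This shows that $g(B)\ge|N_0|-e_F(B)$, so $|N_0|=O(\alpha)$. The
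small vertices in $X$ number at most $2(L+1)m+2|N_0|=O(\Delta\alpha)$, and each has
slack below $K$. The rest of $X$ is $X_0\cup(W_0\setminus B)$. $\Box$
\end{proof}

\subsection{The Structure of the Small Vertices}
An {\em augmenting trail} from $s$ to $t$ is a walk without repeated edges that
alternates between $M$ and $F$, begins and ends with an edge of $M$, and does not use
the edge $st$. We allow $s=t$. A {\em link} with ends $s,t$ is
\begin{itemize}
\item one augmenting trail from $s$ to $t$, if $st\notin F$, or
\item two edge-disjoint augmenting trails from $s$ to $t$, if $st\in F$.
\end{itemize}
To {\em apply} a link, add its $M$-edges to $F$, remove its $F$-edges, and remove $st$
if present. The result has $|F|+1$ edges, has degree vector $d_F+\chi_s+\chi_t$, and
does not contain $st$. All the pairs chosen in Step 2 lie in $X$. As Step 2 has stopped,
\begin{equation}\label{eq:nolink}
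 \text{no link that avoids $X$ has both ends in $A$.}
\end{equation}

\begin{lemma}\label{lem:cover}
One can compute in polynomial time $r=O(1)$ sets $A_1,\dots,A_r\subseteq A$, each
inducing a disjoint union of cliques in $G$, such that for every $s\in A$:

(i) if $s$ has an $M$-neighbor in $A$, then $s$ lies in some $A_j$;

(ii) if $s$ has an $M$-neighbor in $B$, or two $M$-neighbors in $A$, then $s$ is an
isolated vertex of some $G[A_j]$.
\end{lemma}

\begin{proof}
Since $N_0$ is maximal, all edges inside $P\cap A$ belong to $M$. So $G[P\cap A]$ has
maximum degree below $K$ and splits into $K$ independent sets. We take these sets. They
handle the vertices with an $M$-neighbor in $B$.

Greedily split $M[A]$ into at most $2K^2$ matchings, each of them induced in the graph
$(V,M)$. Let $N$ be one of them, and let $G_N$ be the subgraph of $G$ induced by its
vertices. All edges of $G_N$ outside $N$ belong to $F$.

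Suppose that a maximal matching $N'$ of $G_N$ misses a vertex $s$. Since $N$ is perfect
in $G_N$, the symmetric difference of $N$ and $N'$ contains a path from $s$ to another
missed vertex $t$, beginning and ending with edges of $N$. By maximality $s$ and $t$ are
not adjacent. So the path is a link, contrary to (\ref{eq:nolink}). Proposition
\ref{prop:sumner} now shows that every component of $G_N$ is complete bipartite or is a
clique on at least four vertices. We take two sets for $N$. Both contain all the
cliques of the latter kind, and each receives one side of every bipartite component.
This gives (i).

For (ii) it remains to show that a vertex $s$ with two $M$-neighbors in $A$ is never in
a clique component with four or more vertices. Suppose it is. Let $sa$ and $uu'$ be
distinct edges of $N$ in that component, and let $a'\ne a$ be another $M$-neighbor of
$s$ in $A$. As $N$ is induced, $a'$ is not in $G_N$. The path $a',s,u,u'$ is an
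augmenting trail, so (\ref{eq:nolink}) forces $a'u'\in F$. But then $s,a,u,u',a',s$ is
a link with both ends at $s$, again contrary to (\ref{eq:nolink}). $\Box$
\end{proof}

\subsection{Comparison with the Optimum}
Let $Y^*$ be an optimal solution and $S^*=\{v: d_{Y^*}(v)>d_F(v)\}$. The vertices of
$S^*$ are overloaded in $Y^*$, so $Y^*[S^*]=\emptyset$. Hence each $v\in S^*$ has at
most $d_v-d_{Y^*}(v)<b_v$ neighbors in $S^*$.

List the $M$-edges of an augmenting trail, in the order and direction of traversal, as
$u_1v_1,\dots,u_hv_h$. Here $h\ge2$. Call the trail {\em reduced} if the $u_i$ are
distinct and the $v_i$ are distinct.

\begin{lemma}\label{lem:links}
There are at least $(\sigma-3\alpha)/2$ links with ends in $S^*$ whose trails are
reduced, pairwise edge-disjoint, and contain no edge inside $S^*$.
\end{lemma}

\begin{proof}
Let $k=|Y^*|-|F|\ge\sigma-3\alpha$. At each $v\notin S^*$, pair every incident edge of
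$Y^*\setminus F$ with its own incident edge of $F\setminus Y^*$. These pairs chain the
symmetric difference of $Y^*$ and $F$ into alternating trails whose inner vertices lie
outside $S^*$. A trail with more $M$-edges than $F$-edges has exactly one more. Its ends
are in $S^*$ and it has no edge inside $S^*$, so it is augmenting. Each edge of $F[S^*]$
forms a trail by itself. So there are at least $k+e_F(S^*)$ augmenting trails.

Whenever $u_i=u_j$ or $v_i=v_j$ on such a trail with $i<j$, cut out the closed part
between the two visits. This preserves the ends and the alternation, and eventually
makes the trail reduced. Now group the trails by their ends $s,t$. A group of $j$ trails
gives $j$ links if $st\notin F$, and at least $(j-1)/2$ links if $st\in F$. The total is
at least $k/2$. $\Box$
\end{proof}

\begin{lemma}\label{lem:main}
$\sigma\le2\,b^0(X_0)+O(\Delta\alpha)$.
\end{lemma}

\begin{proof}
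We divide the links of Lemma \ref{lem:links} into three classes and bound each class.

\smallskip
{\em Class 1: links that meet $X$.} Every vertex of an augmenting trail is incident
with one of its $M$-edges. So this class has at most $b(X)$ links.

\smallskip
{\em Class 2: other links having a trail with $u_i,v_j\in B$ for some $i<j$.} For each
such link choose one such trail, and $i<j$ with $j-i$ minimal. The part of the trail
from $u_i$ to $v_j$ can then meet $B$ only in $u_i,v_i,u_j,v_j$. Since the trail is
reduced, $\{u_i,v_j\}$ and $\{v_i,u_j\}$ are disjoint. So with probability at least
$1/16$, a $1/2$-sample $T$ of $B$ contains the ends of this part and none of its inner
vertices. Exchange the $M$-edges and $F$-edges along all parts for which this happens,
and remove $F[T]$. Each part gains one edge, no degree outside $T$ changes, and no edge
remains inside $T$. By (\ref{eq:four}), the class has at most
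$16(4\alpha+e_F(B))=O(\alpha)$ links.

\smallskip
{\em Class 3: the remaining links.} Let there be $\Lambda$ of them. By
(\ref{eq:nolink}) and the definition of Class 2, each has one end $t\in B$ and one end
$s\in A$. Traverse its trails from $t$. Then $u_1=t\in B$, so $v_i\notin B$ for $i\ge2$.
Thus only the first $M$-edge $tv_1$ of a trail can lie inside $B$.

The last edge of each trail joins $s$ to an $M$-neighbor in $A\cup B$. If $st\in F$,
there are two such neighbors. If $st\in M$, then $t$ is an $M$-neighbor in $B$. By Lemma
\ref{lem:cover} we can therefore assign the link to a set $A_j$ containing $s$, in such a
way that $s$ is isolated in $G[A_j]$ whenever $st\in E$. Fix a set $A_j$ that receives at
least $\Lambda/r$ links. A clique of $G[A_j]$ contains at most $K$ vertices of $S^*$, and
each of them is an end of fewer than $K$ links. So we can select at least
$\Lambda/(rK^2)$ of these links whose ends $s$ lie in different components of $G[A_j]$.

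Let $T$ be a $p$-sample of $B$ with $p=1/(4L)$. {\em Keep} a selected link if $t\in T$,
no neighbor of $s$ other than $t$ is in $T$, and $v_1\notin T$ for each of its one or two
trails. This has probability at least $p-(L+2)p^2\ge p/2$. Fix an outcome that keeps at
least a fraction $p/2$ of the selected links. Apply all kept links and remove $F[T]$.
These operations do not interfere, since the trails are edge-disjoint and contain none of
the edges $st$. Call the result $Y$.

The set $Y$ has no edge inside $T$. Outside $T$ its degrees equal those of $F$, except
that the end $s$ of each kept link has degree $d_F(s)+1$. If $st\notin E$, then $s\in U_0$,
and we put $z_s=1$. If $st\in E$, then $s\in U_1$ and $e_s=st\notin Y$. With all other
$z_s$ equal to $0$, this is a feasible point of IP. So (\ref{eq:four}) gives
\[
 \frac{\Lambda}{8LrK^2}-e_F(B)\le4\alpha,\qquad\text{and hence}\qquad
 \Lambda=O(\Delta\alpha).
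\]

Adding the three classes, $(\sigma-3\alpha)/2\le b(X)+O(\Delta\alpha)$. Lemma
\ref{lem:discard} completes the proof. $\Box$
\end{proof}

\begin{theorem}\label{thm:alg}
There is an absolute constant $a>0$ such that, on every simple unweighted graph with
arbitrary bounds $c_v\le d_v$, the algorithm returns in deterministic polynomial time a
solution of surplus at least $a\cdot\max\{\sigma^2/C,\ \sigma/c_{\max}\}$. In particular,
if $OPT\ge(1/2+\epsilon)C$ with $\epsilon>0$, then it packs at least
$(1/2+a\epsilon^2)C$ edges.
\end{theorem}

\begin{proof}
There are $O(\log C)$ values of $\Delta$, each of them $O(|E|)$, and every step takes
polynomial time. We may assume $\sigma>0$, so $1/2\le\sigma\le C/2$. Every $v\in X_0$
satisfies $d_{F_0}(v)>(\Delta-1)b^0_v$.

First let $\Delta$ be the least power of two with $\Delta\ge1+8C/\sigma$. Then
$\Delta\le34C$. Since $|F_0|\le OPT\le C$, we have $b^0(X_0)\le2C/(\Delta-1)\le\sigma/4$.
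Lemma \ref{lem:main} gives $\sigma=O(\Delta\alpha)=O(C\alpha/\sigma)$.

Next let $\Delta$ be the least power of two with $\Delta\ge c_{\max}+2$. Then
$\Delta\le6C$. A vertex $v\in X_0$ with $b^0_v\ge1$ satisfies
$d_{F_0}(v)-c_v>(c_{\max}+1)b^0_v-c_{\max}\ge b^0_v$. Hence
$b^0(X_0)\le2\,\sur(F_0)\le2\alpha$, and Lemma \ref{lem:main} gives
$\sigma=O(c_{\max}\alpha)$. $\Box$
\end{proof}

\noindent
{\bf Remark}: The output has positive surplus whenever $\sigma>0$. So the instances with
$OPT=C/2$ can be recognized in polynomial time. For uniform bound $1$ on an $n$-vertex
graph without isolated vertices, $\sigma$ is $n/2$ minus the domination number. In this
case Theorem \ref{thm:alg} approximates the saving below Ore's bound $n/2$ \cite{Ore}
within a constant factor.

\section{Future work}
Theorems \ref{thm:hard} and \ref{thm:alg} differ by a factor of order
$\log^2(1/\epsilon)$, or $\log^2c$ for bounds at most $c$. The logarithms come from the
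hardness of independent set, where semidefinite programming is known to help. It is open
whether semidefinite programming can recover them here.

We have not tried to optimize the constant $a$ or the running time, and both are far from
practical. It would be useful to have a simple algorithm with surplus
$\Omega(\sigma^2/C)$. Our exchange arguments count edges, so an analogue for weighted
edges would need further ideas.

\end{document}
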